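# The computational price of distribution-free community detection for weighted bipartite networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted bipartite networks seldom come with a known law for their edge weights. Qing and Wang (2021) proposed the Bipartite Distribution-Free model (BiDFM) and a spectral method whose guarantee depends on the gap between block means. However, two weight distributions can differ in much more than their means. We determine how far the guarantee can be improved when the mean gap is replaced by the squared Hellinger distance $h$. Consider an $n_r\times n_c$ network with $n_r\le n_c$, $N=n_rn_c$ entries, two communities on each side, and unknown weight densities whose square roots have $\beta$ bounded derivatives. For $2\log n_r\le D\le\sqrt{n_r}$, a new algorithm recovers the row communities in time $N^{O(D)}$ when
$$h\gg\max\{N^{-1/2},(ND)^{-2\beta/(4\beta+1)}\}.$$
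We prove that this threshold is optimal, up to a constant factor, among estimators of degree $D$. Under the standard noisy XOR assumption, the polynomial-time threshold is $N^{-2\beta/(4\beta+1)+o(1)}$, whereas known densities allow the exponent $1/2$. Thus not knowing the distribution creates a statistical–computational gap with only two communities, at every finite smoothness.

**Keywords:** Community detection, weighted bipartite network, distribution-free model, computational lower bound.

## 1. Introduction

Ratings, transactions and messages are often recorded as weights on edges between two classes of nodes. Communities may affect the average size of these weights, but also their spread or shape. The analyst usually does not know in advance which feature matters.

Community detection for unweighted bipartite networks is well understood. Rohe et al. (2016) introduced the Stochastic co-Blockmodel, and Zhou and Amini (2020) found optimal error rates. Florescu and Perkins (2016) and Ndaoud et al. (2022) studied recovery of the smaller side. For weighted networks, Qing and Wang (2021) introduced BiDFM, which constrains only the expected adjacency matrix. Their polynomial-time algorithm BiSC is consistent when the block means are far enough apart.

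For undirected networks, the right measure of signal is known to be of Hellinger type. Yun and Proutiere (2016) showed this for finitely many edge labels. Xu et al. (2020) showed it for continuous weights, and their polynomial-time algorithm does as well as one that knows the densities. This suggests that the mean gap in the guarantee for BiSC could be replaced by the Hellinger distance at no cost.

However, the conditions of Xu et al. (2020) control the derivative of the difference of the densities *after division by their Hellinger distance*. Smoothness of each density does not give this control. We show that under smoothness alone the replacement has a cost, and we determine it. The contributions are as follows.

(1) **Algorithm.** We propose a path-counting algorithm whose signal requirement decreases as its running time grows (Theorem 1).

(2) **Polynomial-time lower bound.** A reduction from noisy XOR shows that no polynomial-time method improves on its exponent (Theorem 2).

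(3) **Trade-off.** Without any hardness assumption, we determine up to constants the signal needed by estimators of degree $D$ (Theorem 3). For square networks, this covers all exponents between the polynomial-time threshold and the threshold for known densities.

The closest earlier work is Lei et al. (2024). They found a gap in multi-layer block models where each layer is assortative or disassortative according to an unknown sign. In our hard instances, short intervals of weights play the role of their layers. Their evidence is a testing bound at degree $\log^{1.01}n$, and they leave a reduction open. We treat a single smooth network, give a reduction, and prove matching estimation bounds up to polynomially large degrees.

Several tools come from elsewhere. Self-avoiding paths were used by Hopkins and Steurer (2017) and Ding et al. (2020). Trade-offs between time and signal are known for XOR and tensor PCA (Raghavendra et al., 2017; Wein et al., 2019). Our encoding of XOR follows Feldman et al. (2015) and Barak and Moitra (2016). Our degree bound uses the framework of Schramm and Wein (2022) and the dual-certificate method of Sohn and Wein (2025). Bump perturbations and binning come from nonparametric testing (Ingster, 1987; Arias-Castro et al., 2018).

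Throughout, $n_r\le n_c$, $N=n_rn_c$, and $n_r$ exceeds a sufficiently large constant. We write $(n)_k=n(n-1)\cdots(n-k+1)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the smoothness parameters $\beta,R$ below.

## 2. Smooth Bipartite Distribution-Free model

We first define the model, then describe the algorithm, and finally bound its error.

### 2.1. Model

Fix an integer $\beta\ge1$. Let $\phi(t)$ be the positive multiple of $t^{\beta+1}(1-t)^{\beta+1}\mathbf 1_{[0,1]}(t)$ with $\int\phi^2=1$. For an interval $I$ with left endpoint $a$, put $\phi_I(u)=\phi((u-a)/|I|)$. Fix $R\ge2\cdot4^\beta\|\phi^{(\beta)}\|_\infty$.

**Definition 1.** The class $\mathcal P(h)$ consists of the following networks. The labels $x\in\{\pm1\}^{n_r}$ and $y\in\{\pm1\}^{n_c}$ take each sign on at least a quarter of their coordinates. The entries $A(i,j)$ are independent, with density $f_{x_iy_j}$ on $[0,1]$. The densities $f_\pm$ have distinct means $\mu_\pm$, and
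$$\sqrt{f_\pm}\in C^\beta[0,1],\qquad \big\|(\sqrt{f_\pm})^{(\beta)}\big\|_\infty\le R,\qquad H^2:=\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\ge h.$$

Each such network is a BiDFM with $K_r=K_c=2$ and full-rank block matrix $\rho P=\begin{pmatrix}\mu_+&\mu_-\\ \mu_-&\mu_+\end{pmatrix}$. We measure error by
$$\mathrm{Err}(\hat x)=n_r^{-1}\min_{\pm}\#\{i:\hat x_i\ne\pm x_i\}\in[0,1/2].$$
The criterion $\hat f_r$ of Qing and Wang lies between $2\,\mathrm{Err}$ and $4\,\mathrm{Err}$. For square networks, all our results apply to the columns by transposition.

Let $\Delta=|\mu_+-\mu_-|$, and let $\sigma^2$ be the larger of the two variances. Under its sparsity assumption, Theorem 1 of Qing and Wang gives
$$\hat f_r=O\Big(\frac{\log N}{n_r\,\Delta^2/\sigma^2}\Big).\tag{1}$$
Cauchy–Schwarz, applied to $\int(u-\frac{\mu_++\mu_-}2)(f_+-f_-)$, gives $H^2\ge\Delta^2/(4\sigma^2+\Delta^2)$. There is no reverse inequality. We ask how large $H^2$ must be when nothing is assumed about the size of $\Delta$. The answer is
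$$h_*(D)=\max\big\{N^{-1/2},\ (ND)^{-2\beta/(4\beta+1)}\big\},$$
where $D$ measures the available computation.

### 2.2. Algorithm

Partition the range of the weights into cells $I_1,\dots,I_L$. Let $p^\pm_\ell$ be the cell probabilities under the two laws, and put $H_L^2=\sum_\ell\big(\sqrt{p^+_\ell}-\sqrt{p^-_\ell}\big)^2$. The first lemma shows that binning keeps a constant fraction of the signal.

**Lemma 1.** For densities as in Definition 1 and $L=4\beta^2J$ equal cells, $H_L\ge cH-CJ^{-\beta}$.

Binning turns weights into vectors in $\mathbb R^L$, but the informative direction is unknown. We average a path statistic over all directions. Suppose vectors $B_{ij}\in\mathbb R^L$ are given for $i\le n_r$ and $j\le m$. For $i\ne1$, let $\mathcal W_i$ be the set of paths
$$1=i_0,\ j_1,\ i_1,\ j_2,\ \dots,\ j_k,\ i_k=i$$
with distinct rows and distinct columns. Define
$$T_i=\sum_{W\in\mathcal W_i}\mathbb E_\zeta\prod_{e\in W}\langle\zeta,B_e\rangle,\tag{2}$$
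where $\zeta$ is a standard Gaussian vector in $\mathbb R^L$ and the product is over the $2k$ edges of $W$.

By Wick's formula, each summand is a hafnian: the sum, over pairings of these edges, of the products of $\langle B_e,B_{e'}\rangle$ over the pairs. Hence (2) can be computed in time $N^{O(k)}$ when $L\le N$. We call the resulting method Bipartite Hafnian Walks (BiHW).

**Algorithm 1 (BiHW).**

*Input:* $A$, cells $I_1,\dots,I_L$, and an integer $k\ge1$. *Output:* row labels $\hat x$.

1. Permute the columns uniformly at random. Set $m=\lfloor n_c/3\rfloor$ and $\tau=100\log N/N$.
2. Let $\hat p_\ell$ be the fraction of the entries in columns $2m+1,\dots,3m$ that lie in $I_\ell$.
3. For $i\le n_r$ and $j\le m$, set
$$B_{ij}(\ell)=\frac{\mathbf 1\{A(i,j)\in I_\ell\}-\mathbf 1\{A(i,j+m)\in I_\ell\}}{4\sqrt{\hat p_\ell+\tau}}.$$
4. Return $\hat x_1=1$ and $\hat x_i=\operatorname{sign}(T_i)$ for $i\ge2$, with $\operatorname{sign}(0)=1$.

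### 2.3. The consistency of BiHW

The next lemma shows that paths of length $2k$ reduce the cost of the unknown direction from $\sqrt L$ to $\sqrt{L/k}$.

**Lemma 2.** Let $m\ge n_r/4$ and $1\le k\le\sqrt{n_r}$. Suppose the $B_{ij}$ are independent, with covariance at most the identity and mean $x_iv_jw$. Here $w\in\mathbb R^L\setminus\{0\}$, and $v\in\{0,\pm1\}^m$ has $m'\ge m/4$ nonzero entries. Then
$$\mathbb ET_i=x_1x_i\Lambda,\qquad\Lambda=(n_r-2)_{k-1}(m')_k\,\|w\|^{2k}(2k-1)!!.$$
There is an absolute constant $C_1$ such that, whenever
$$\lambda_0:=\frac{C_1(1+\sqrt{L/k})}{\|w\|^2\sqrt{n_rm}}\le1,$$
we have $\operatorname{Var}T_i\le(\lambda_0+n_r\lambda_0^{2k})\Lambda^2$.

**Theorem 1.** Let $1\le k\le\sqrt{n_r}$.

(i) For labels as in Definition 1, any two weight laws and any partition with $H_L^2\ge2L\tau$, BiHW satisfies
$$\mathbb E\,\mathrm{Err}\le\lambda+n_r\lambda^{2k},\qquad\lambda=\frac{C(1+\sqrt{L/k})}{H_L^2\sqrt N}.$$

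(ii) With $L=4\beta^2\lceil h_*(k)^{-1/(2\beta)}\rceil$ equal cells,
$$\sup_{\mathcal P(h)}\mathbb E\,\mathrm{Err}\le\frac{Ch_*(k)}h+n_r\Big(\frac{Ch_*(k)}h\Big)^{2k}.$$

For $k\ge\log n_r$, BiHW is therefore consistent as soon as $h/h_*(k)\to\infty$. If $h\ge N^\eta h_*(1)$ for a fixed $\eta>0$, then any constant $k>1/\eta$ gives consistency in polynomial time.

**Remark 1.** If the densities are known, $h\ge N^{-1/2+\eta}$ suffices in polynomial time. Put $\psi=(f_+-f_-)/(f_++f_-)$, with $0/0=0$, and $\chi=\int\psi(f_+-f_-)\ge h$. Replace Step 3 by
$$B_{ij}=\frac{\psi(A(i,j))-\psi(A(i,j+m))}{\sqrt{2\chi}}.$$
Since $\int\psi^2f_\pm\le\chi$, Lemma 2 applies with $L=1$ and $\|w\|^2=\chi/2$.

## 3. Lower bounds

We now show that Theorem 1 cannot be improved, first for polynomial-time algorithms and then for estimators of a given degree.

### 3.1. Polynomial-time algorithms

In noisy $q$-XOR with bias $\delta$, a secret $\omega\in\{\pm1\}^\nu$ is drawn uniformly. Each sample is an independent uniform $q$-subset $S\subseteq\{1,\dots,\nu\}$, together with a sign of conditional mean $\delta\prod_{t\in S}\omega_t$. Under the null distribution, the signs are uniform and independent of everything else.

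**Assumption 1.** There is $\delta\in(0,1)$ with the following property. For every $\varepsilon>0$ and every sufficiently large fixed $q$, polynomial-size circuits have advantage $o(1)$ in distinguishing $\lfloor\nu^{(1/2-\varepsilon)q}\rfloor$ noisy $q$-XOR samples from null samples.

This follows from the usual conjecture that noisy $q$-XOR, also called sparse LPN, is hard with $\nu^{q/2-\varepsilon}$ samples. The conjecture goes back to Feige (2002) and Alekhnovich (2003). Kothari et al. (2017) prove the corresponding sum-of-squares lower bound.

**Theorem 2.** Suppose Assumption 1 holds, and fix $a,\eta>0$. Let $N\to\infty$ with $n_r\ge N^a$ and $h\le N^{-\eta}h_*(1)$. Then every randomized polynomial-time algorithm satisfies
$$\sup_{\mathcal P(h)}\mathbb E\,\mathrm{Err}\to\tfrac12.$$

Theorems 1 and 2 identify the polynomial-time threshold as $N^{-2\beta/(4\beta+1)+o(1)}$. In particular, for square networks, no polynomial-time algorithm satisfies (1) with $H^2$ in place of $\Delta^2/\sigma^2$, however large $\beta$ is.

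### 3.2. Estimators of bounded degree

A function of $A$ has *degree at most $D$* if it is a sum of measurable functions, each depending on at most $D$ entries. This is coordinate degree (see Kunisky, 2025). It includes all degree-$D$ polynomials in fixed entrywise transformations of the weights.

Fix a small constant $c_0>0$. For $0<h\le c_0^2$, let $L$ be the largest odd integer with $L^\beta\sqrt h\le c_0$. Cut $[0,1]$ into equal consecutive intervals $I_{1,-},I_{1,+},\dots,I_{L,-},I_{L,+}$. For $z\in\{\pm1\}^L$, put
$$f_\pm=1\pm\sqrt h\sum_{\ell=1}^Lz_\ell\Psi_\ell,\qquad\Psi_\ell=\phi_{I_{\ell,+}}-\phi_{I_{\ell,-}}.\tag{3}$$
Draw $x,y,z$ uniformly and independently, and define
$$\mathrm{Corr}_D^2=\sup_{\deg g\le D,\ 0<\mathbb Eg^2<\infty}\frac{(\mathbb E[g(A)x_1x_2])^2}{\mathbb E\,g(A)^2}.$$
The least mean squared error of a degree-$D$ estimator of $x_1x_2$ is $1-\mathrm{Corr}_D^2$.

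**Theorem 3.** The densities (3) lie between $1/2$ and $3/2$, and the network belongs to $\mathcal P(h)$ with probability at least $1-4e^{-n_r/8}$. Moreover:

(i) If $1\le D\le n_r$ and $h\le ch_*(D)$, then $\mathrm{Corr}_D^2\le1/n_r$.

(ii) If $2\log n_r\le D\le\sqrt{n_r}$, then $\mathrm{Corr}_D^2\ge1-Ch_*(D)/h$.

**Example 1.** Let $n_r=n_c=n$ and $h=n^{-\theta}$ with $0<\theta<1$. Known densities allow polynomial-time recovery for every such $\theta$. Unknown densities allow it when $\theta<4\beta/(4\beta+1)$. For $\theta>4\beta/(4\beta+1)$, Assumption 1 rules it out. In that range, the degree required is of order $n^\gamma$, where
$$\gamma=\frac{(4\beta+1)\theta}{2\beta}-2\in\Big(0,\frac1{2\beta}\Big),$$
and BiHW is consistent in time $\exp(n^{\gamma+o(1)})$. For $\beta=1$, the hard range is $4/5<\theta<1$.

**Example 2.** Let $n_r=n_c=n$, $\beta=1$ and $h=n^{-3/4}$. Take (3) with $\sum_\ell z_\ell=1$. Then $\sigma^2\asymp1$ and $\Delta^2\asymp hL^{-4}\asymp n^{-9/4}$. The bound (1) diverges, while BiHW is consistent in polynomial time.

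## 4. Discussion

We have determined how far a guarantee based on block means can be extended to one based on Hellinger distance. For smooth densities on a square network, enough computation reaches the same exponent as knowing the distribution. Under Assumption 1, polynomial time loses a factor $n^{1/(4\beta+1)+o(1)}$. The lower bounds also apply to the degree-corrected model of Qing and Wang, which contains BiDFM.

Theorem 2 is conditional, and Theorem 3 concerns a restricted class of estimators. Our upper bound treats two symmetric communities and, for unequal sides, only the smaller side. Matching algorithms for general block matrices and for heterogeneous degrees remain open.

## Appendix A. Proofs for BiHW

### A.1. Proof of Lemma 1

Write $g_\pm=\sqrt{f_\pm}$, and let $\|\cdot\|_I$ be the $L^2(I)$ norm. Group the cells into $J$ intervals of length $1/J$. On each interval, add $RJ^{-\beta}$ to a Taylor polynomial of $g_\pm$ of degree $\beta-1$. This gives piecewise polynomials $a_\pm$ with
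$$0\le g_\pm\le a_\pm\le g_\pm+2RJ^{-\beta}.$$

Fix one of the $J$ intervals, $K$, and suppose $M=\sup_K|a_+-a_-|>0$. Markov's inequality for polynomials bounds the derivative of $a_+-a_-$ on $K$ by $2\beta^2JM$. So on some cell $I\subset K$, the function $a_+-a_-$ has constant sign and modulus at least $M/2$.

Equivalence of norms on polynomials gives $\|a_\pm\|_I\le C|I|^{-1/2}\int_Ia_\pm$. Hence
$$\big|\|a_+\|_I-\|a_-\|_I\big|=\frac{|\int_I(a_+-a_-)(a_++a_-)|}{\|a_+\|_I+\|a_-\|_I}\ge cM|I|^{1/2}\ge c\|a_+-a_-\|_K.$$
Square this and sum over $K$. Since $\sqrt{p_\ell^\pm}=\|g_\pm\|_{I_\ell}$, the triangle inequality yields
$$H_L\ge c(H-4RJ^{-\beta})-4RJ^{-\beta}.\qquad\square$$

### A.2. Proof of Lemma 2

Put $s=\|w\|^2$ and $W_0=(n_r-2)_{k-1}(m')_k$. Along a path, the scalar factors of the means multiply to $x_1x_i\prod_tv_{j_t}^2$. This is nonzero for exactly $W_0$ paths. Since $\mathbb E\langle\zeta,w\rangle^{2k}=s^k(2k-1)!!$, the formula for the mean follows.

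*Orthogonal expansion.* Let $\xi_e=B_e-\mathbb EB_e$, and define the symmetric tensors $M_t=\mathbb E_\zeta[\langle\zeta,w\rangle^{2k-t}\zeta^{\otimes t}]$. Expanding (2) gives
$$T_i=\sum_Sc_S\Big\langle M_{|S|},\bigotimes_{e\in S}\xi_e\Big\rangle,$$
where $S$ ranges over edge sets contained in some path. The coefficient $|c_S|$ is at most the number of paths that contain $S$ and have $v_j\neq0$ at all their columns not touched by $S$.

Different sets $S$ give orthogonal terms. The covariance bound therefore implies
$$\operatorname{Var}T_i\le\sum_{S\ne\emptyset}c_S^2\|M_{|S|}\|^2.\tag{4}$$

*The tensor norms.* Take an independent copy $\zeta'$ of $\zeta$, and rotate $w$ onto the first axis. Write $\langle\zeta,\zeta'\rangle=\zeta_1\zeta_1'+Q$, where $Q$ is symmetric and independent of $\zeta_1,\zeta_1'$. With the convention $(-1)!!=1$,
$$\|M_t\|^2=s^{2k-t}\,\mathbb E\big[(\zeta_1\zeta'_1)^{2k-t}(\zeta_1\zeta'_1+Q)^t\big]
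=s^{2k-t}\sum_{u\le t/2}\binom t{2u}\big((2k-2u-1)!!\big)^2\,\mathbb EQ^{2u}.$$
Conditioning on $\zeta'$ gives
$$\mathbb EQ^{2u}=(2u-1)!!\,\mathbb E(\chi^2_{L-1})^u\le(2u-1)!!\,(L+2k)^u.$$

The ratio $(2k-1)!!/(2k-2u-1)!!$ is the product of the $u$ largest factors of $(2k-1)!!$. It is at least $(2u-1)!!$. It is also at least $((2k-1)!!)^{u/k}\ge(k/e)^u$. Using each bound once, we obtain
$$\|M_t\|^2\le\big(s^k(2k-1)!!\big)^2\kappa^t,\qquad\kappa=\frac{1+\sqrt{e(2+L/k)}}s.\tag{5}$$

*Counting paths.* Suppose $S$ touches $b$ columns, and $a$ rows other than $1$ and $i$. Its components are paths. Call a component *inner* if it contains neither row $1$ nor row $i$, and let $r$ be the number of inner components.

A *placement* of $S$ specifies the positions of its vertices in some path containing it. The position of a component that is not inner is forced. So the number $\mathrm{pl}(S)$ of placements is at most $(4k)^r$.

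Each placement has at most $(n_r-2)_{k-1-a}(m')_{k-b}$ completions that contribute to $c_S$. Since $n_r-k\ge n_r/2$ and $m'-k\ge m/8$,
$$|c_S|/W_0\le\mathrm{pl}(S)\,(2/n_r)^a(8/m)^b.$$

A set $S$ with a placement is determined by the set $U\subseteq\{1,\dots,2k\}$ of occupied edge positions and one of at most $n_r^am^b$ choices of vertices. The numbers $a,b,r$ depend only on $U$. Put $\alpha_r=4/n_r$ and $\alpha_c=64/m\le64\alpha_r$. Then (4) and (5) give
$$\frac{\operatorname{Var}T_i}{\Lambda^2}\le\sum_{U\ne\emptyset}(4k)^{r}\kappa^{|U|}\alpha_r^{a}\alpha_c^{b}.\tag{6}$$

Let $\vartheta=\kappa\sqrt{\alpha_r\alpha_c}$. The full set $U$ contributes $\vartheta^{2k}/\alpha_r\le n_r\vartheta^{2k}$. For any other $U$, the summand factors over the maximal runs of $U$:

- A run of length $t$ at either end has $\lceil t/2\rceil$ columns and $\lfloor t/2\rfloor$ rows besides the endpoint. It contributes at most $8\vartheta^t$.
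- An inner run of length $t$ has $t+1$ vertices. It contributes at most $4k\vartheta^t\max(\alpha_r,\alpha_c)$. Summing over its at most $2k$ positions gives at most $2048\,\vartheta^t$, because $k^2\le n_r$.

Write $G=\sum_{t\ge1}\vartheta^t$. The remaining terms of (6) sum to at most
$$(1+8G)^2\sum_{r\ge0}(2048\,G)^r-1.$$
This is at most $C\vartheta$ when $\vartheta$ is below an absolute constant. Since $\vartheta\le C\lambda_0/C_1$, a large enough $C_1$ completes the proof. $\square$

### A.3. Proof of Theorem 1

(i) Index the columns after the permutation, and put $v_j=(y_j-y_{j+m})/2$. Each $v_j$ is nonzero with probability at least $3/8$. The indicators of these events have pairwise covariances $O(1/n_c)$. By Chebyshev's inequality, $m'\ge m/4$ except with probability $C/n_c$. Condition on such a permutation.

Each column has at least $n_r/4$ entries of each law. So $\bar p_\ell=\mathbb E\hat p_\ell$ lies between $(p^+_\ell+p^-_\ell)/4$ and $p^+_\ell+p^-_\ell$. As $n_rm\ge N/4$, Bernstein's inequality gives
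$$\mathbb P\big(|\hat p_\ell-\bar p_\ell|>(\bar p_\ell+\tau)/2\big)\le2e^{-3N\tau/112}\le2N^{-2}.$$
The hypothesis and $H_L^2\le2$ imply $L\le N$. Hence, except with probability $2/N$,
$$\tfrac18(p^+_\ell+p^-_\ell)\le\hat p_\ell+\tau\le\tfrac32(p^+_\ell+p^-_\ell+\tau)\quad\text{for all }\ell.$$

Condition also on values of $\hat p$ satisfying these bounds. The $B_{ij}$ are then independent. Their covariances are at most
$$\tfrac2{16}\operatorname{diag}\Big(\frac{p^+_\ell+p^-_\ell}{\hat p_\ell+\tau}\Big),$$
which is at most the identity. Their means are $x_iv_jw$, where $w_\ell=(p_\ell^+-p_\ell^-)/(4\sqrt{\hat p_\ell+\tau})$. Moreover,
$$\|w\|^2\ge\frac1{24}\sum_\ell\frac{(p^+_\ell-p^-_\ell)^2}{p^+_\ell+p^-_\ell+\tau}\ge\frac{H_L^2-L\tau}{24}\ge\frac{H_L^2}{48}.$$

We may assume $\lambda\le1$. For large $C$ we have $\lambda_0\le\lambda/2$, and the two exceptional probabilities sum to at most $\lambda/2$. Lemma 2 and Chebyshev's inequality now give $\mathbb P(\hat x_i\ne x_1x_i)\le\lambda+n_r\lambda^{2k}$. Average over $i$.

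(ii) We may assume that $h/h_*(k)$ exceeds a large constant. Lemma 1 then gives $H_L^2\ge ch$. Since $h_*(k)\ge N^{-1/2}$ and $\beta\ge1$, we have $L\le CN^{1/4}$, so $H_L^2\ge2L\tau$. Finally,
$$\frac{1+\sqrt{L/k}}{\sqrt N}\le N^{-1/2}+C\,h_*(k)^{-1/(4\beta)}(Nk)^{-1/2}\le Ch_*(k).$$
Apply (i). $\square$

## Appendix B. Proofs of the lower bounds

### B.1. Proof of Theorem 2

Constants in this proof may also depend on $\delta$ and $q$. Since $\mathcal P(h)$ grows as $h$ decreases, we may take $\eta\le1/2$ and $h=N^{-\eta}h_*(1)$. Suppose a polynomial-time algorithm has worst-case risk at most $1/2-c_1$ for some $c_1>0$ and infinitely many sizes. We construct a distinguisher along those sizes.

*The densities.* Let $\pi=h/\delta^2$, and let $L$ be the largest odd integer at most $\pi^{-1/(2\beta)}$. Put $I_0=[1/2,1]$. Cut $[0,1/2]$ into equal consecutive intervals $I_{1,-},I_{1,+},\dots,I_{L,-},I_{L,+}$. For $z\in\{\pm1\}^L$, define the densities
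$$f_\pm=2(1-\pi)\phi_{I_0}^2+2\pi\sum_{\ell=1}^L\sum_{b=\pm1}(1\pm\delta bz_\ell)\,\phi_{I_{\ell,b}}^2.\tag{7}$$

The bumps have disjoint interiors and vanish at their endpoints together with their first $\beta$ derivatives. So $\sqrt{f_\pm}\in C^\beta$, and its $\beta$-th derivative is bounded by
$$\max\{\sqrt2\,2^\beta,\ 2\sqrt\pi(4L)^\beta\}\,\|\phi^{(\beta)}\|_\infty\le R.$$
Also $H^2=\pi(\sqrt{1+\delta}-\sqrt{1-\delta})^2\ge h$. The mean gap is a nonzero multiple of $\sum_\ell z_\ell$, and this sum is nonzero because $L$ is odd. Thus (7) satisfies Definition 1.

Put $V=NL\le N^2$. Then
$$N\pi/\sqrt V\le C\sqrt N\,h^{(4\beta+1)/(4\beta)}\le CN^{-\eta}\le CV^{-\eta/2}.\tag{8}$$

*Encoding XOR samples.* Let $\varepsilon=\min(\eta,a)/10$. Fix $q>3$ so large that Assumption 1 applies and $3/(q-3)<\varepsilon$. Take $\nu=q\nu_0$ variables, split into $q$ groups of size $\nu_0=\lceil V^{1/(q-3)}\rceil$.

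Allocate $\lceil\log_{\nu_0}n_r\rceil$ groups to rows, $\lceil\log_{\nu_0}n_c\rceil$ groups to columns, and the rest to the indices $\ell$. At least $1+\log_{\nu_0}L$ groups remain for these indices. We can therefore assign to each row a distinct set containing one variable from each row group, and do the same for columns and indices.

Let $x_i,y_j,z_\ell$ be the products of the secret over these sets. The $x_i$ are uniform and pairwise independent, as are the $y_j$. So the balance condition in Definition 1 holds with probability $1-o(1)$.

Each triple $(i,j,\ell)$ determines a distinct $q$-set. Call a sample *usable* if its set has this form. This happens with probability at least $V/\nu^q\ge cV^{-3/(q-3)}$. Since $\nu^q\ge V$, with probability $1-o(1)$ we obtain two batches of $M=\lfloor V^{1/2-2\varepsilon}\rfloor$ usable samples.

Given the secret, these samples are independent. Each has a uniform triple $(i,j,\ell)$ and a sign $b$, whose conditional mean is $\delta x_iy_jz_\ell$ in the planted case. By (8) and $n_r\ge V^{a/2}$,
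$$M/(N\pi)\to\infty,\qquad M^2/(n_cL)\to\infty.$$

*Building the network.* From the first batch, use a Poisson number of samples with mean $-N\log(1-\pi)$. The batch suffices with probability $1-o(1)$.

If a position $(i,j)$ receives no sample, draw $A(i,j)$ from the density $2\phi_{I_0}^2$. Otherwise take its first sample $(\ell,b)$ and draw from $4L\phi^2_{I_{\ell,b}}$. By Poisson splitting, different positions are independent, and each receives a sample with probability $\pi$.

In the planted case, given the secret, $A$ therefore has labels $x,y$ and densities (7), up to $o(1)$ in total variation. The densities we sample from are explicit piecewise polynomials. So the polynomially many bits read by the algorithm can be generated efficiently with a further $o(1)$ error.

Run the algorithm to obtain $\hat x$. The overlap $O=|\langle\hat x,x\rangle|/n_r=1-2\,\mathrm{Err}$ has mean at least $2c_1-o(1)$. Hence $O\ge c_1$ with probability at least $c_1-o(1)$.

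*The test.* Split the second batch into $G$ equal blocks, discarding any remainder. Choose $G\to\infty$ so slowly that $(M/G)^2/(n_cL)\to\infty$. By the birthday bound, each block contains two samples with the same $(j,\ell)$ with probability $1-o(1)$.

From each such block take the first such pair, $(i,j,\ell,b)$ and $(i',j,\ell,b')$, and form the sign $bb'\hat x_i\hat x_{i'}$. Condition on the secret, on $\hat x$, and on all values $(j,\ell)$ in the second batch. The resulting signs are independent. Their mean is $\delta^2O^2$ in the planted case and $0$ in the null case. Their number tends to infinity in probability.

Accept if their average exceeds $\delta^2c_1^2/2$, and reject if any earlier step runs out of samples. This test has advantage at least $c_1-o(1)$ and size polynomial in $\nu$, contradicting Assumption 1. $\square$

### B.2. Proof of Theorem 3

For small $c_0$ we have $\sqrt h\|\phi\|_\infty\le1/2$, which gives the bounds on the densities. The chain rule gives $\|(\sqrt{f_\pm})^{(\beta)}\|_\infty\le C\sqrt hL^\beta\le R$.

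The functions $\Psi_\ell$ have disjoint supports up to endpoints, and
$$\int\Psi_\ell=\int\Psi_\ell^3=0,\qquad\int\Psi_\ell^2=1/L.\tag{9}$$
Since $(\sqrt{1+u}-\sqrt{1-u})^2\ge u^2$, we get $H^2\ge h$. The means differ because $L$ is odd. Hoeffding's inequality gives the stated probability that $x$ and $y$ are balanced. Note also that $L\asymp h^{-1/(2\beta)}$.

(i) *Reduction to signs.* For $e=(i,j)$, encode $A_e$ by the interval $I_{\ell_e,b_e}$ containing it and its relative position $t_e\in[0,1]$ in that interval. The pairs $(\ell_e,t_e)$ are independent, uniform, and independent of $(x,y,z)$. Condition on all of them, and put
$$\chi_e=x_iy_jz_{\ell_e},\qquad\epsilon_e=\sqrt h\,\phi(t_e)\le\tfrac12.$$
Then $b_e=\chi_e\eta_e$, where the $\eta_e$ are independent signs with means $\epsilon_e$, independent of $(x,y,z)$. A function of degree at most $D$ becomes a linear combination of monomials $b^\alpha=\prod_{e\in\alpha}b_e$ with $|\alpha|\le D$.

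*A dual certificate.* Call a set $\alpha$ of entries *good* if $\prod_{e\in\alpha}\chi_e=x_1x_2$ identically in $(x,y,z)$. Let $F(S)=1$ if $S$ contains a good set, and $F(S)=0$ otherwise. Define
$$a_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}F(S'),\qquad
U=x_1x_2\sum_{|S|\le D}a_S\prod_{e\in S}\frac{\epsilon_e(\eta_e-\epsilon_e)}{1-\epsilon_e^2}.$$
Möbius inversion gives $\sum_{S\subseteq\alpha}a_S=F(\alpha)$. Also $\mathbb E[\eta_e(\eta_e-\epsilon_e)]=1-\epsilon_e^2$. So for $|\alpha|\le D$, still under the conditioning,
$$\mathbb E[Ub^\alpha]=\mathbf 1\{\alpha\text{ good}\}\,F(\alpha)\prod_{e\in\alpha}\epsilon_e=\mathbb E[x_1x_2b^\alpha].$$

Now remove the conditioning. We have $\mathbb E[gx_1x_2]=\mathbb E[gU]$ for every admissible $g$. Cauchy–Schwarz, conditional orthogonality of the terms of $U$, and $|a_S|\le2^{|S|}$ give
$$\mathrm{Corr}_D^2\le\mathbb EU^2\le\sum_{d\le D}(Ch)^d\,\mathbb E\,\#\{S:|S|=d,\ a_S\ne0\}.\tag{10}$$

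*Counting.* If $S$ misses row $1$ or row $2$, then $F$ vanishes on all its subsets, so $a_S=0$. Suppose next that some variable other than $x_1,x_2$ occurs in $\chi_e$ for exactly one $e\in S$. That entry lies in no good subset of $S$. Pairing subsets with and without it shows again that $a_S=0$.

Thus, if $|S|=d$ and $a_S\ne0$, then $d\ge2$ and $S$ uses:

- at most $d/2$ columns;
- at most $d/2$ indices $\ell$;
- at most $d/2-1$ rows besides rows $1$ and $2$.

The number of words of length $d$ over $n$ letters that use at most $d/2$ distinct letters is at most $(2end)^{d/2}$. For $d\le n$, this follows from $\sum_{r\le d/2}\binom nr\le(2en/d)^{d/2}$. For $d>n$ it is immediate.

For the rows, use $\binom nr\le\frac dn\binom n{r+1}$ when $r+1\le d/2\le n/2$. The same count then bounds the number of admissible row words by $\frac d{n_r}(2en_rd)^{d/2}$.

The indices $\ell_e$ of distinct entries are independent and uniform. Hence the expected count in (10) is at most
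$$\frac1{d!}\cdot\frac d{n_r}(2en_rd)^{d/2}(2en_cd)^{d/2}\min\Big\{1,\Big(\frac{2ed}L\Big)^{d/2}\Big\}
\le\frac d{n_r}\Big(C\sqrt{N\min(1,D/L)}\Big)^d.$$
It follows that $\mathrm{Corr}_D^2\le n_r^{-1}\sum_{d\ge2}d\,\varrho^d$, where
$$\varrho=C\min\big\{h\sqrt N,\ h^{(4\beta+1)/(4\beta)}\sqrt{ND}\big\}.$$
If $h\le ch_*(D)$ with $c$ small, then $\varrho\le1/4$, and the sum is less than $1$.

(ii) Put $B_{ij}(\ell)=\sqrt L\,\Psi_\ell(A(i,j))$. By (9), the second-moment matrix of $B_{ij}$ is the identity, and $\mathbb EB_{ij}=x_iy_j\sqrt{h/L}\,z$.

Apply Lemma 2 conditionally on $(x,y,z)$, with $m=n_c$, $v=y$, $\|w\|^2=h$ and $k=\lfloor D/2\rfloor$. The statistic $T_2$ has degree at most $D$, and $\Lambda$ does not depend on $(x,y,z)$.

We may assume that $h/h_*(D)$ exceeds a large constant. As in A.3, $\lambda_0\le Ch_*(D)/h\le1/e$. Since $2k-1\ge\log n_r$, we have $n_r\lambda_0^{2k}\le\lambda_0$. Therefore
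$$\mathrm{Corr}_D^2\ge\frac1{1+2\lambda_0}\ge1-\frac{Ch_*(D)}h.\qquad\square$$

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.*

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.

Ding, J., Hopkins, S. B. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. *NeurIPS*. arXiv:2008.13735.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Feldman, V., Perkins, W. and Vempala, S. (2015). Subsampled power iteration: a unified algorithm for block models and planted CSP's. *NeurIPS*.

Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

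Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.*

Kothari, P. K., Mori, R., O'Donnell, R. and Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.

Kunisky, D. (2025). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. *Ann. Statist.*

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.* arXiv:2311.07773.

Ndaoud, M., Sigalla, S. and Tsybakov, A. B. (2022). Improved clustering algorithms for the bipartite stochastic block model. *IEEE Trans. Inform. Theory*.

Qing, H. and Wang, J. (2021). Community detection for weighted bipartite networks. arXiv:2109.10319.

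Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.

Rohe, K., Qin, T. and Yu, B. (2016). Co-clustering directed graphs to discover asymmetries and directional communities. *PNAS*.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.

Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.

Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. *Ann. Statist.* arXiv:1706.01175.

Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*.

Zhou, Z. and Amini, A. A. (2020). Optimal bipartite network clustering. *J. Mach. Learn. Res.*
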